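# A Golden-Ratio Threshold for Locality in Stochastic Networked Systems with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable multi-agent reinforcement learning (MARL) on a random network relies on $\mu$-decay: a local $Q$-function depends only weakly on agents more than $\kappa$ hops away. We ask how much of this property survives when links occur equally often but may persist. Suppose that balls of radius $r$ contain $O(r^d)$ agents and that a link of length $r$ is active with probability $O(r^{-\alpha})$. If links are redrawn at every step, the worst-case decay is $\Theta(\kappa^{d-\alpha})$ for all $\alpha>d$, which settles a conjecture of Lin, Qu, Huang and Wierman. If a link set may be kept for two steps, a threshold appears at the golden ratio $\varphi$. The decay is $\kappa^{-(\alpha-d)^2/\alpha+o(1)}$ for $\alpha>\varphi d$, and only inverse polylogarithmic for $d<\alpha<\varphi d$. Under Markovian or arbitrary dependence the threshold is $2d$, even for rapidly mixing chains. We also determine the rates for exponential link tails, and derive a localized learning guarantee that allows any dependence across time.

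## 1 Introduction

The global state space of a networked system is exponentially large in the number of agents. Scalable MARL methods avoid it by truncating each agent's $Q$-function to a $\kappa$-hop neighborhood [2]. Lin, Qu, Huang and Wierman [1] extended this approach to random long-range interactions. In their model, a set of active links is drawn at each step from an arbitrary joint distribution, and a function $\mu(\kappa)$ measures the cost of truncation. Their decay theorems constrain only how often each individual link is active.

Those theorems also require the link sets to be independent across time. Many networks keep their links for a while. Wireless channels fade in blocks, and sensor networks elect random cluster heads that serve for a round [18]. Persistence leaves the frequency of every link unchanged, so one might expect a short memory to affect only constants. This suggests a question: *does locality survive if each random link set is used twice?*

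**Contributions.** The answer depends on whether $\alpha/d$ exceeds $\varphi=(1+\sqrt5)/2$ (Theorem 2.3). The table gives the worst-case behavior for this and two other kinds of memory.

| Link process | Power-law tails: threshold for polynomial decay | Exponent above the threshold | Exponential tails: decay |
|---|---|---|---|
| Independent steps | $\alpha=d$ | $\alpha-d$ | $e^{-\Theta(\kappa)}$ |
| Two steps of memory | $\alpha=\varphi d$ | $(\alpha-d)^2/\alpha$ | $e^{-\Theta(\kappa)}$ |
| Markovian or arbitrary | $\alpha=2d$ | $\alpha-2d$ | $e^{-\Theta(\sqrt\kappa)}$ |

All entries hold for every discount factor and have matching upper and lower bounds. For example, take $d=2$ and $\alpha=3$. A critic of accuracy $\epsilon$ needs radius $\Theta(1/\epsilon)$ when links are redrawn at every step, and radius $\exp(\epsilon^{-\Theta(1)})$ when they are redrawn at every second step.

The first row proves the polynomial decay conjectured in [1, Section 2.1]. It also removes the logarithm from the bound $e^{-\Omega(\kappa/\log\kappa)}$ of [1, Theorem 2.3]. The last row addresses the Markovian extension proposed in [1], and shows that the latter bound is false there. For $\alpha>2d$ we also find the exponent for every finite memory length.

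The main technical result is a bound on walks that make two hops in each of a sequence of independent random graphs (Theorem 3.1). It assumes a single first-moment bound and no independence within a graph.

**Related literature.** The closest work is [1], whose model and reduction to chains of links we use. Other work on locality treats average reward [3, 5, 7], global optimality [4], continuous spaces [6] and moving agents [8]. It relies on a bounded interaction range or on weak interactions. To our knowledge, none of it determines how persistence of random long-range links affects decay.

Our tools come from random graph theory. For independent steps we adapt the self-bounding inequality of Chatterjee and Dey [9] (see also Trapman [10]), observing that independence across time suffices. Climbing a hierarchy of hubs, and bounding paths by growing thresholds, are standard for ultrasmall networks [11, 14]. Cutting a path at its record vertices is the skeleton decomposition of [13].

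Gracar, Grauer and Mörters [12] characterize ultrasmall distances in static graphs with independent vertex marks. Setting their degree-tail and link exponents both to $\alpha/d$ formally gives the same golden-ratio inequality. Their theorem requires product bounds on path probabilities given the marks. Our setting has neither marks nor product bounds, and we need the sharp probability of an atypically fast spread. Work on spreading in dynamic graphs [15, 16, 17] concerns flooding and survival times, rather than the worst case over laws with given marginals.

## 2 Networked MARL with Memory

The $n$ agents are the vertices of a finite connected graph $\mathcal G$ with distance $d_{\mathcal G}$. Agent $i$ has a state $s_i$ and an action $a_i$, each from a finite set. Let $N_i^r$ be the ball of radius $r$ around $i$. We fix an integer $d\ge1$ and a constant $c_0\ge3^d$, and assume
$$|N_i^r|\le c_0r^d\qquad\text{for all } i \text{ and all } r\ge1.$$

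*Links.* At time $t$, two random sets $L_t^s,L_t^r$ of ordered pairs are active. Both contain all self-loops. The link process is exogenous, meaning that it is independent of the initial condition and of the noise in transitions and actions. Put $L_t=L_t^s\cup L_t^r$. Except in Theorem 2.6, we assume that for some $c>0$ and $\alpha>d$,
$$\mathbb P\{(x,y)\in L_t\}\le c\,d_{\mathcal G}(x,y)^{-\alpha}\qquad(x\ne y,\ t\ge0).\tag{1}$$
For $\alpha\le d$, independent links on a large grid already rule out any decay uniform in $n$.

*Transitions and rewards.* Given the links and $(s(t),a(t))$, the next local states are independent. The law of $s_i(t+1)$ is determined by $L_t^s$ and the pairs $(s_j(t),a_j(t))$ with $(j,i)\in L_t^s$. The reward $r_i(t)\in[0,1]$ is determined in the same way through $L_t^r$.

*Policy.* The agents independently draw $a_i(t)\sim\zeta_i^{\theta_i}(\cdot\mid s_{N_i^\beta}(t))$, where $\beta\ge0$ is fixed. For $\gamma\in(0,1)$ and a fixed initial state distribution, define
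$$Q_i^\theta(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr_i(t)\,\Big|\,s(0)=s,\ a(0)=a\Big],\qquad J(\theta)=\frac1n\sum_i\mathbb E\sum_{t\ge0}\gamma^tr_i(t).$$

**Definition 2.1.** A link process has *memory $m$* if time splits into deterministic intervals (*blocks*) of length at most $m$, and the links of different blocks are mutually independent. Memory $\infty$ imposes no restriction. A process is *$\rho$-sticky* if it starts from some law $\mathcal D$ and, at each step, keeps its links with probability $\rho$ and otherwise redraws them from $\mathcal D$.

The model of [1] has memory $1$. A $\rho$-sticky process is a stationary Markov chain that is within total variation $\rho^t$ of equilibrium after $t$ steps from any state.

**Definition 2.2.** The *worst-case decay* $\mu_m(\kappa)$ is the supremum of $|Q_i^\theta(s,a)-Q_i^\theta(s',a')|$ over all systems as above with memory $m$, all policies and agents, and all $(s,a),(s',a')$ that agree on $N_i^\kappa$. The same supremum over $\rho$-sticky processes is denoted $\mu^{(\rho)}(\kappa)$.

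Thus $\mu_m(\kappa)/2$ is exactly the worst-case sup-norm error of the best approximation to $Q_i^\theta$ by a function of $(s_{N_i^\kappa},a_{N_i^\kappa})$.

Throughout, $C$ and $c'$ are positive constants that may depend on the fixed parameters but never on $n$, $t$ or $\kappa$. Asymptotic notation refers to $\kappa\to\infty$.

### 2.1 $\mu$-decay under Memory

Let $E_t\supseteq L_t$ consist of the pairs $(x,y)$ such that $(x,z)\in L_t$ for some $z\in N_y^\beta$. Let $A_t(i)$ be the set of agents $x_0$ that start a chain $x_0,\dots,x_t=i$ with $(x_j,x_{j+1})\in E_j$ for all $j<t$. Put
$$P_t(\kappa)=\mathbb P\{A_t(i)\not\subseteq N_i^\kappa\}.$$
The first half of the next lemma is essentially [1, Theorem 2.1].

**Lemma 2.1.** *If $(s,a)$ and $(s',a')$ agree on $N_i^\kappa$, then*
$$|Q_i^\theta(s,a)-Q_i^\theta(s',a')|\le\sum_{t\ge1}\gamma^{t-1}P_t(\kappa).\tag{2}$$
*Conversely, for any process $(L_t)$, some system with $L_t^s=L_t^r=L_t$ attains the right side of (2) computed with $L_j$ in place of $E_j$.*

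Let $\bar\mu_m(\kappa)\ge\mu_m(\kappa)$ be the supremum of the right side of (2) over systems with memory $m$. All upper bounds below are proved for $\bar\mu_m$. We write
$$p=\frac\alpha d,\qquad b=p-1,\qquad\sigma_t=\sum_{l=1}^tb^{-l},\qquad e_t=\frac d{\sigma_t}.$$
In particular, $e_1=\alpha-d$ and $e_2=(\alpha-d)^2/\alpha$.

We begin with independent steps, where a single long link determines the rate.

**Theorem 2.2 (Independent steps).** *For every $\alpha>d$, we have $\mu_1(\kappa)=\Theta(\kappa^{d-\alpha})$.*

Our main result shows what one more step of memory does.

**Theorem 2.3 (Two steps of memory).**

1. *If $\alpha>\varphi d$, then $\mu_2(\kappa)=\kappa^{-(\alpha-d)^2/\alpha+o(1)}$.*
2. *If $d<\alpha<\varphi d$, then $\mu_2(\kappa)=(\ln\kappa)^{-\Theta(1)}$.*

*Both lower bounds are attained on grids, by drawing link sets i.i.d. and using each one twice.*

The transition is discontinuous: the polynomial exponent jumps from $0$ to $d/\varphi^3$. For longer blocks we have the following.

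**Theorem 2.4 (Finite memory).** *Let $2\le m<\infty$.*

1. *If $\alpha>2d$, then $\mu_m(\kappa)=\kappa^{-e_m+o(1)}$, where $e_m=\dfrac{\alpha-2d}{1-(d/(\alpha-d))^m}$.*
2. *If $pb^{m-1}<1$, then $\mu_m(\kappa)=(\ln\kappa)^{-\Theta(1)}$.*

Hence, for every $\alpha<2d$, some finite memory destroys polynomial decay. To describe unlimited memory, define for $x\in(0,1)$
$$\Phi_x(\kappa)=\begin{cases}\kappa^{-\max(\alpha-2d,\,0)}\,(\ln\kappa)^{-\ln(1/x)/|\ln b|},&\alpha\ne2d,\\[2pt] \exp\big(-2\sqrt{d\ln(1/x)\ln\kappa}\big),&\alpha=2d.\end{cases}$$

**Theorem 2.5 (Markovian and arbitrary links).** *For every $\rho\in(0,1]$,*
$$\Phi_{\gamma\rho}(\kappa)\lesssim\mu^{(\rho)}(\kappa)\le\mu_\infty(\kappa)\lesssim\Phi_\gamma(\kappa).$$
*Here $\lesssim$ hides a power of $\ln\ln\kappa$ if $\alpha\ne2d$, and a power of $\ln\kappa$ if $\alpha=2d$.*

Taking $\rho=1$ determines $\mu_\infty$ up to these factors. Any $\rho>0$ already gives the same polynomial exponent as arbitrary dependence. Exponential tails show a similar effect.

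**Theorem 2.6 (Exponential tails).** *Replace the right side of (1) by $c\lambda^{d_{\mathcal G}(x,y)}$, where $\lambda\in(0,1)$. Then $\mu_m(\kappa)=e^{-\Theta(\kappa)}$ for every finite $m$. For every $\rho\in(0,1]$,*
$$c'e^{-2\sqrt{\kappa\ln(1/\lambda)\ln(1/(\gamma\rho))}}\le\mu^{(\rho)}(\kappa)\le\mu_\infty(\kappa)\le C\kappa^{2d+2}e^{-2\sqrt{\kappa\ln(1/\lambda)\ln(1/\gamma)}}.$$

The lower bounds are proved in Appendix A. Lemma 2.1 and the upper bounds are proved in Appendix B.

### 2.2 A Localized Algorithm

When links have memory, $(s(t),a(t))$ need not be a Markov chain, so the temporal-difference analysis of [1] does not apply. The decay bounds still control a localized form of REINFORCE [19].

**Algorithm 1.** For $k=0,\dots,M-1$:

1. Restart the state and the link process independently of earlier episodes. Run the policy $\theta(k)$ up to time $T$.
2. Each agent $j$ computes
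$$\hat g_j=\frac1n\sum_{0\le t\le\tau\le T}\ \sum_{i\in N_j^\kappa}\gamma^\tau r_i(\tau)\,\nabla_{\theta_j}\log\zeta_j^{\theta_j(k)}\big(a_j(t)\mid s_{N_j^\beta}(t)\big).$$
3. Each agent $j$ sets $\theta_j(k+1)=\theta_j(k)+\eta\hat g_j$.

An agent needs only the rewards within $\kappa$ hops, and it never observes the links.

### 2.3 Convergence

We use the regularity conditions of [1, Assumption 2.2], but no mixing condition.

**Theorem 2.7.** *Let the links have memory $m\le\infty$. Suppose that $\|\nabla_{\theta_j}\log\zeta_j^{\theta_j}\|\le W_j$ and that $\nabla J$ is $W'$-Lipschitz. Put $W^2=\sum_jW_j^2$ and $\eta=\sqrt{2(1-\gamma)^3/(W'W^2M)}$. Then*
$$\frac1M\sum_{k<M}\mathbb E\|\nabla J(\theta(k))\|^2\le\frac{W\sqrt{8W'}}{(1-\gamma)^{5/2}\sqrt M}+W^2\Big(\frac{\bar\mu_m(\kappa)}{1-\gamma}+\frac{(T+2)\gamma^{T+1}}{(1-\gamma)^2}\Big)^2.$$

The proof (Appendix B.6) is a standard biased-gradient argument. Together with Section 2.1, it gives a sufficient communication radius for each kind of memory.

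## 3 Proof Idea: Hubs and Relays

Call $|xy|=\max(1,d_{\mathcal G}(x,y))^d$ the *span* of a pair of agents. Condition (1) says that a link of span $u$ has probability $O(u^{-p})$.

### 3.1 Where the Golden Ratio Comes From

Trace influence backward in time, and suppose that we have reached a box of $N$ agents. Link a random member of this box to a random hub in a surrounding box of $V$ agents. Each such link has probability about $1/(NV)$, so (1) allows $V=N^{1/b}$. A given agent is the hub with probability only $1/V$, so (1) also allows the hub to be linked to a whole box of $V^{1/p}$ agents.

If links are redrawn at every step, the hub has lost its role by the time it is reached. If they last two steps, both kinds of link can be used, and $N$ becomes $N^{1/(pb)}$. Repeating this gives doubly exponential growth exactly when $p(p-1)<1$, that is, when $p<\varphi$.

### 3.2 A Bound for Arbitrary Two-Step Blocks

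The harder direction is to show that no joint law does better when $p>\varphi$. Counting reachable agents fails, because for $p<2$ the expected number reached in one block can be unbounded in $n$. We prove the following instead. In this theorem and in Appendix C, $p$ is a free parameter and $b=p-1$.

**Theorem 3.1.** *Let $p>\varphi$. Let $B_1,B_2,\dots$ be independent random symmetric link sets, and let $B_j(z)\ni z$ be the neighborhood of $z$ in $B_j$. Suppose that the weights*
$$w_j(z)=\sum_{x\in B_j(z)}|xz|^b$$
*satisfy $\mathbb Ew_j(z)\le\bar w$ for all $j,z$. Consider walks from $i$ that make two hops in each of $B_1,\dots,B_t$, in this order. For every $\xi\in(0,1)$, the probability that some such walk leaves $N_i^\kappa$ is at most*
$$C\,\xi^{-t}\,\kappa^{-db^2/p},$$
*where $C$ depends only on $p,d,c_0,\bar w,\xi$.*

The middle agent of the two hops in a block is a *relay*. Although the model has no vertex marks, the weight of a relay controls both how rare it is and how many long links it has. We show that a relay of weight about $H$ reaches, through relays no heavier than the heavier endpoint, at most about
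$$\Psi(H,H')=\frac{\max(H,H')^{1/p}\,\min(H,H')^{1/p^2}}{H'}\tag{3}$$
relays of weight about $H'$. If $H''$ lies between $H$ and $H'$, then
$$\Psi(H,H'')\,\Psi(H'',H')=(H'')^{-\delta}\,\Psi(H,H'),\qquad\delta=1-\frac1p-\frac1{p^2}.\tag{4}$$
Stops at intermediate weights therefore have summable cost precisely when $\delta>0$, which again means $p>\varphi$. A bootstrap on generating functions shows that the remaining dependence on $t$ is subexponential. This is why the exponent in Theorem 2.3 does not depend on $\gamma$. The proof is in Appendix C.

## 4 Concluding Remarks

Link frequencies alone do not determine how local a stochastic networked system is. One extra step of persistence changes the decay exponent, and below the golden ratio it destroys polynomial decay. These are worst-case statements, and the lower bounds use correlations between links within a step, as the model of [1] permits.

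Two ranges remain open. For $m=2$ we do not treat the critical point $\alpha=\varphi d$. For $3\le m<\infty$ we do not determine the decay when $\alpha\le2d$ and $pb^{m-1}\ge1$, so the exact thresholds are unknown, although Theorem 2.4 shows that they tend to $2d$. Links that react to the agents' states are also outside our model.

## Appendix A. Examples

This appendix proves all the lower bounds. By Lemma 2.1, it suffices to construct link processes for which $P_t(\kappa)$, computed with the sets $L_j$, is large.

Let $\mathcal G$ be a $d$-dimensional grid whose side is a sufficiently large power of two. Halving the coordinates in cyclic order gives nested partitions into boxes of $2^\ell$ agents, which we call *$\ell$-boxes*. Two agents in the same $\ell$-box have span at most $C2^\ell$. All links below go in both directions.

A *ladder* with heights $\ell_0\le\dots\le\ell_t$ is the following random link set. For each $j$, every $\ell_j$-box independently elects a uniformly random leader. Rung $j$ links the leader of each $\ell_{j-1}$-box to the leader of the $\ell_j$-box containing it. A given pair is linked by rung $j$ only if it shares an $\ell_j$-box, and then with probability at most
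$$2\cdot2^{-\ell_{j-1}-\ell_j}=2\cdot2^{b\ell_j-\ell_{j-1}}\,2^{-p\ell_j}.\tag{5}$$

### A.1 A Rare Hierarchy

Fix $t\ge1$. Let $V=2c_0\kappa^d$ and $\ell_j=\lceil(\sigma_j/\sigma_t)\log_2V\rceil$, where $\sigma_0=0$. Since $b\sigma_j=1+\sigma_{j-1}$ and $1/\sigma_t\le b$,
$$2^{b\ell_j-\ell_{j-1}}\le2^bV^{1/\sigma_t}\le C\kappa^{e_t}.$$
By (5), the ladder links $x\ne y$ with probability at most $Ct\kappa^{e_t}|xy|^{-p}$. Let $\mathcal D$ produce this ladder with probability $c'\kappa^{-e_t}/t$, and only self-loops otherwise. For small $c'$, condition (1) holds.

Suppose that the ladder is drawn at time $0$ and used for $t$ steps. Then the top leader above $i$ belongs to $A_t(i)$. This leader is uniform among at least $V$ agents, so it lies outside $N_i^\kappa$ with probability at least $1/2$. Taking $t=m$ for blocks of length $m$, and any $t\geq 1$ for the sticky chain, gives
$$\mu_m(\kappa)\ge c'\kappa^{-e_m},\qquad\mu^{(\rho)}(\kappa)\ge c'(\gamma\rho)^t\kappa^{-e_t}/t.\tag{6}$$
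The first bound proves the lower bounds in Theorems 2.2, 2.3(1) and 2.4(1). The second is optimized in Appendix B.4.

### A.2 Repeated Hubs

Assume $pb^{m-1}<1$, so that $b<1$. Set $h_0=0$ and define
$$\ell_{k,0}=h_k,\qquad\ell_{k,j}=\lfloor\ell_{k,j-1}/b\rfloor+1\quad(1\le j<m),\qquad h_{k+1}=\lfloor\ell_{k,m-1}/p\rfloor+1.$$
Then $h_{k+1}>h_k/(pb^{m-1})$. Hence $h_k$ is strictly increasing and grows at least geometrically. Each sequence $(\ell_{k,j})_k$ is also strictly increasing. The first index $k_*$ with $2^{h_{k_*}}>c_0\kappa^d$ is $O(\ln\ln\kappa)$.

*Stage $k$* consists of a ladder with heights $\ell_{k,0},\dots,\ell_{k,m-1}$, together with links from each top leader to every agent in its own $h_{k+1}$-box.

By (5), rung $j$ links a pair with probability at most $C2^{-p\ell_{k,j}}$. The additional links join only pairs in a common $h_{k+1}$-box, with probability at most $2\cdot2^{-\ell_{k,m-1}}\le C2^{-ph_{k+1}}$. Summing $m$ geometric series shows that the union of the stages $k<k_*$ links $x\ne y$ with probability at most $C|xy|^{-p}$.

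Let $\mathcal D$ produce this union with a small constant probability $\epsilon$, so that (1) holds, and only self-loops otherwise. Draw from $\mathcal D$ independently and use each draw for $m$ steps.

With probability $\epsilon^{k_*}$, the union is present in each of the first $k_*$ blocks. On this event, explore backward from $i$ at time $mk_*$. Initially we have the $h_0$-box $\{i\}$. If we have reached a whole $h_k$-box, it contains its stage-$k$ leader for the next block to be explored. From that leader, $m-1$ hops climb the ladder and one more reaches a whole $h_{k+1}$-box.

It follows that $|A_{mk_*}(i)|>c_0\kappa^d\ge|N_i^\kappa|$ on this event. Therefore
$$\mu_m(\kappa)\ge(\gamma^m\epsilon)^{k_*}=(\ln\kappa)^{-O(1)}.$$
This proves the lower bounds in Theorems 2.3(2) and 2.4(2).

### A.3 A Straight Path

For Theorem 2.6, take a straight path from $i$ with $t$ links, each of length $\lfloor\kappa/t\rfloor+1$. Let $\mathcal D$ activate the entire path with probability $\min(c,1)\lambda^{\kappa/t+1}$.

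The case $t=1$ gives $\mu_m(\kappa)\ge c'\lambda^\kappa$. For the sticky chain we obtain $\mu^{(\rho)}(\kappa)\ge c'(\gamma\rho)^t\lambda^{\kappa/t}$. The choice $t=\big\lceil\sqrt{\kappa\ln(1/\lambda)/\ln(1/(\gamma\rho))}\,\big\rceil$ gives the stated bound.

## Appendix B. Networked MARL with Memory

A union bound over $N_y^\beta$ turns (1) into $\mathbb P\{(x,y)\in E_t\}\le C|xy|^{-p}$. At most $c_0u$ agents have span at most $u$ from $y$. Summing over dyadic shells gives
$$\mathbb E\,\#\{x:(x,y)\in E_t,\ |xy|>u\}\le Cu^{-b}\qquad(u\ge1).\tag{7}$$
We always explore $A_t(i)$ backward, through $E_{t-1},\dots,E_0$. When convenient, we pad the sequence or a short block with link sets containing only self-loops.

### B.1 Proof of Lemma 2.1

Generate each transition and action from its own independent uniform variable. Run the system from both initial conditions with the same links and uniforms. By induction on $t$, the two copies of $(s_y(t),a_y(t))$ agree whenever $A_t(y)\subseteq N_i^\kappa$.

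The reward $r_i(t-1)$ involves only agents $y$ with $(y,i)\in E_{t-1}$, and for these $A_{t-1}(y)\subseteq A_t(i)$. So the two rewards agree unless $A_t(i)\not\subseteq N_i^\kappa$. This proves (2).

For the converse, use binary states and set
$$s_y(t+1)=r_y(t)=\max\{s_x(t):(x,y)\in L_t\}.$$
Compare $s=0$ with the state that equals $1$ exactly outside $N_i^\kappa$. In the first copy all rewards vanish. In the second, $r_i(t-1)$ is the indicator that a $t$-hop chain reaches $i$ from outside $N_i^\kappa$. ∎

### B.2 Proof of Theorem 2.2

Let $g_l$ be the largest expected number of agents reached from a single agent through $l$ consecutive link sets. Thus $g_0=1$. Put $S_l=\sum_{j+k\le l}g_jg_k$.

For $u\ge1$, chains whose hops all have span at most $u$ reach at most $c_0l^du$ agents. Any other chain has a hop of span greater than $u$. The link sets before, at and after that hop are independent, so (7) gives
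$$g_l\le c_0l^du+Cu^{-b}\sum_{j=1}^lg_{j-1}g_{l-j}.$$
Taking $u=S_l^{1/p}$ yields $g_l\le Cl^dS_l^{1/p}$. Lemma C.1, with $D=0$ and $\xi=\sqrt\gamma$, now gives $\sum_{j<t}g_j\le C\gamma^{-t/2}$.

A $t$-hop chain that leaves $N_i^\kappa$ has a hop of length greater than $\kappa/t$. Hence
$$P_t(\kappa)\le C(t/\kappa)^{\alpha-d}\sum_{j<t}g_j\le Ct^{\alpha-d}\gamma^{-t/2}\kappa^{d-\alpha},$$
where the bound is trivial for $t>\kappa$. Substitute this into (2). ∎

### B.3 Proof of Theorem 2.3(1)

Fix $p'\in(\varphi,\alpha/d)$. Let $B_j$ be the symmetrized union of the sets $E_\tau$ in the $j$th block met by the backward exploration. These sets are independent, and
$$\mathbb E\sum_{x\in B_j(z)}|xz|^{p'-1}\le C\sum_x|xz|^{p'-1-\alpha/d}\le C.$$
A $t$-hop chain meets at most $t$ blocks and makes at most two hops in each. Theorem 3.1, with parameter $p'$ and $\xi=\sqrt\gamma$, therefore gives
$$\bar\mu_2(\kappa)\le C\kappa^{-d(p'-1)^2/p'}.$$
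The exponent tends to $(\alpha-d)^2/\alpha$ as $p'\uparrow\alpha/d$. ∎

### B.4 Proofs of Theorems 2.3(2), 2.4 and 2.5

The next lemma uses no independence.

**Lemma B.1.** *Let $r\ge0$ and $1\le u_0\le u$. The probability that a chain through $t$ given consecutive link sets leads backward from $N_i^r$ to a distance greater than $r+tu^{1/d}$ from $i$ is at most*
$$Ct\,(t+ru_0^{-1/d})^d\,u_0^{1-b}\,(u_0/u)^{1/\sigma_t}.$$

*Proof.* Put $u_j=u_0(u/u_0)^{\sigma_j/\sigma_t}$. This sequence is nondecreasing and ends at $u_t=u$. A chain as in the statement therefore has a first hop $j$ of span greater than $u_j$. That hop starts within distance $(t+ru_0^{-1/d})u_{j-1}^{1/d}$ of $i$.

By (7), such a link exists with probability at most $C(t+ru_0^{-1/d})^du_{j-1}u_j^{-b}$. Since $b\sigma_j=1+\sigma_{j-1}$, we have $u_{j-1}u_j^{-b}=u_0^{1-b}(u_0/u)^{1/\sigma_t}$. Sum over $j$. ∎

*Proof of Theorem 2.5.* For $t\le\kappa$, apply the lemma with $r=0$, $u_0=1$ and $u=(\kappa/t)^d$. Since $e_t\le\alpha-d$, this gives $P_t(\kappa)\le Ct^{\alpha+1}\kappa^{-e_t}$. The same bound is trivial for $t>\kappa$. Thus
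$$\bar\mu_\infty(\kappa)\le C\sum_{t\ge1}t^{\alpha+1}\gamma^t\kappa^{-e_t}.\tag{8}$$

Suppose first that $b\ne1$, and let $q=\min(b,1/b)$ and $e_\infty=\max(\alpha-2d,0)$. Then
$$e_t=e_\infty+|\alpha-2d|\,\frac{q^t}{1-q^t}.$$
Let $t_*=\lceil\ln\ln\kappa/\ln(1/q)\rceil$, so that $q<q^{t_*}\ln\kappa\le1$. Writing $t=t_*+j$ bounds (8) by
$$C\kappa^{-e_\infty}\gamma^{t_*}t_*^{\alpha+1}\sum_{j\in\mathbb Z}(1+|j|)^{\alpha+1}\gamma^j\exp(-c'q^j).$$
The series converges, and $\gamma^{t_*}=\Theta\big((\ln\kappa)^{-\ln(1/\gamma)/|\ln b|}\big)$. This is the upper bound. The lower bound is (6) with $t=t_*$.

If $b=1$, then $e_t=d/t$, and the arithmetic–geometric mean inequality gives $\gamma^t\kappa^{-d/t}\le\Phi_\gamma(\kappa)$. The terms $t\le\ln\kappa$ in (8) contribute at most $C(\ln\kappa)^{\alpha+2}\Phi_\gamma(\kappa)$. The remaining terms are polynomially small in $\kappa$. The lower bound is (6) with $t=\big\lceil\sqrt{d\ln\kappa/\ln(1/(\gamma\rho))}\,\big\rceil$. ∎

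The upper bounds in Theorems 2.3(2) and 2.4(2) follow from $\bar\mu_m\le\bar\mu_\infty$.

*Proof of Theorem 2.4(1).* Here $b>1$. Fix $q\in(0,e_m)$, $\epsilon\in(0,1)$ and $r_0\ge1/\epsilon$. Let $R_k$ be the larger of $r_0$ and the greatest distance from $i$ reached after exploring $k$ blocks.

Condition on these blocks and write $r=R_k$. The next block is independent of them. Lemma B.1 with $u_0=(\epsilon r)^d$ and $u=(\epsilon ry)^d$ gives
$$\mathbb P\{R_{k+1}>r(1+m\epsilon y)\}\le C_\epsilon\,r_0^{-d(b-1)}y^{-e_m}\qquad(y\ge1).$$
Integrating this tail yields
$$\mathbb E(R_{k+1}/r)^q\le(1+m\epsilon)^q+C_{\epsilon,q}\,r_0^{-d(b-1)}.$$
Choose $\epsilon$ small and then $r_0$ large, so that the right side is at most $\gamma^{-1/2}$. Markov's inequality gives $P_t(\kappa)\le r_0^q\gamma^{-t/2}\kappa^{-q}$. Substitute into (2), and recall that $q<e_m$ was arbitrary. ∎

### B.5 Proof of Theorem 2.6

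The sets $E_t$ satisfy the exponential tail bound with a larger constant. If a $t$-hop chain from $x$ leaves $N_x^r$, where $r\geq 1$, then some hop starts in $N_x^r$ and has length greater than $r/t$. By a union bound, this has probability at most
$$Ct\,r^{2d}\lambda^{r/t}.\tag{9}$$
In (2), use (9) for $t\le\kappa$ and $P_t\le1$ otherwise. The inequality $\gamma^t\lambda^{\kappa/t}\le e^{-2\sqrt{\kappa\ln(1/\lambda)\ln(1/\gamma)}}$ then proves the bound for arbitrary memory.

For finite $m$, fix $0<\epsilon<\ln(1/\lambda)/m$. By (9), the sum of $e^{\epsilon d_{\mathcal G}(x,y)}$ over the agents $y$ reached from $x$ in one block has expectation at most a constant $C_1\ge1$. Independence of the blocks and the triangle inequality give $P_t(\kappa)\le C_1^te^{-\epsilon\kappa}$.

Since $P_t\le1$, we also have $P_t(\kappa)\le(C_1^te^{-\epsilon\kappa})^\xi$ for every $\xi\in(0,1)$. Choose $\xi$ with $\gamma C_1^\xi<1$ and substitute into (2). ∎

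### B.6 Proof of Theorem 2.7

The law of the links does not depend on $\theta$. Hence $\nabla_{\theta_j}J$ is the expectation of the expression for $\hat g_j$ with $T=\infty$ and with $i$ ranging over all agents.

Consider a term with $i\notin N_j^\kappa$. Condition on all links and on the trajectory up to $s(t)$. If no chain leads from $j$ to $i$ through $E_t,\dots,E_\tau$, then the coupling in B.1 shows that $r_i(\tau)$ is conditionally independent of $a_j(t)$. The term then has conditional mean zero.

The link process shifted by $t$ still has memory $m$. So, for fixed $i$ and $t$, the sum of these terms over $\tau\ge t$ has expectation of norm at most $W_j\gamma^t\bar\mu_m(\kappa)/n$. The terms with $\tau>T$ contribute at most $W_j\sum_{\tau>T}(\tau+1)\gamma^\tau$ in total. The bias of $\hat g$ is therefore at most
$$\Delta=W\Big(\frac{\bar\mu_m(\kappa)}{1-\gamma}+\frac{(T+2)\gamma^{T+1}}{(1-\gamma)^2}\Big).$$

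Also, $\|\hat g\|\le W/(1-\gamma)^2$. Smoothness now gives
$$\mathbb EJ(\theta(k+1))\ge\mathbb EJ(\theta(k))+\frac\eta2\mathbb E\|\nabla J(\theta(k))\|^2-\frac\eta2\Delta^2-\frac{\eta^2W'W^2}{2(1-\gamma)^4}.$$
Sum over $k$, use $0\le J\le1/(1-\gamma)$, and substitute the value of $\eta$. ∎

## Appendix C. Walks through Independent Blocks

### C.1 A Self-Bounding Recursion

**Lemma C.1.** *Let $p>1$ and $C_1,D\ge0$. Let $(f_t)_{t\ge1}$ be finite and nonnegative, and define $(g_t)_{t\ge0}$ by the formal power series*
$$F(\xi)=\sum_{t\ge1}f_t\xi^t,\qquad\sum_{t\ge0}g_t\xi^t=1+F(\xi)e^{DF(\xi)}.$$
*Put $S_t=\sum_{j+l\le t}g_jg_l$, and suppose that $f_t\le C_1t^dS_t^{1/p}$ for all $t\ge1$. Then for every $\xi\in(0,1)$, the sum $\sum_tg_t\xi^t$ is bounded by a constant depending only on $\xi,p,d,C_1,D$.*

*Proof.* Let $F_N$ and $G_N$ be the two series truncated at degree $N$. For $t\le N$ and $\xi\in(0,1)$ we have $S_t\le G_N(\xi)^2\xi^{-t}$. Hence, for $0<y<\xi^{1/p}$,
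$$F_N(y)\le C_1G_N(\xi)^{2/p}\sum_{t\ge1}t^d\big(y\xi^{-1/p}\big)^t,\qquad G_N(y)\le1+F_N(y)e^{DF_N(y)}.\tag{10}$$

First take $y=\xi$. The series in (10) tends to $0$ as $\xi\to0$. So there is $\xi_0>0$, independent of $N$, such that for $\xi\le\xi_0$ the inequality $G_N(\xi)\le2$ implies $G_N(\xi)\le3/2$. Since $G_N$ is continuous and $G_N(0)=1$, it follows that $G_N(\xi_0)\le3/2$ for all $N$.

Next, (10) turns a bound at $\xi$ that is uniform in $N$ into such a bound at $y=\xi^{2/(p+1)}$. Iterating from $\xi_0$ produces points that tend to $1$. Monotonicity of $G_N$ finishes the proof. ∎

### C.2 Proof of Theorem 3.1

The symbols $H,H',H''$ range over $\{1,2,4,\dots\}$. Agent $z$ has *level $H$* in $B_j$ if $H\le w_j(z)<2H$. By Markov's inequality, this has probability at most $\bar w/H$.

An *$H$-cloud* is a pair $(z,O)$ consisting of an agent and a set of agents, with $\sum_{x\in O}|xz|^b<2H$. We use four facts.

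- If $z$ has level at most $H$ in $B_j$, then $(z,B_j(z))$ is an $H$-cloud.
- The pair $(x,\{x\})$ is a $1$-cloud.
- An $H$-cloud has at most $2Hu^{-b}$ points of span greater than $u$ from its center.
- Taking $u=H^{1/p}$, an $H$-cloud has at most $(c_0+2)H^{1/p}$ points in total.

A *$t$-route* from the cloud $(z_0,O)$ through $B_1,\dots,B_t$ is a sequence
$$z_0,\ x_0,\ z_1,\ x_1,\ \dots,\ x_{t-1},\ z_t$$
with $x_0\in O$, with $x_{j-1}\in B_j(z_j)$ for $1\le j\le t$, and with $x_j\in B_j(z_j)$ for $1\le j<t$. The level of the relay $z_j$ is its level in $B_j$. The relays $z_1,\dots,z_{t-1}$ are *interior*. Routes through any other $t$ consecutive blocks are defined in the same way.

Consider the expected number of distinct endpoints $z_t$ of level $H'$, over routes whose interior levels are at most $\min(H,H')$. Let $K_t(H,H')$ be its supremum over all deterministic $H$-clouds and all starting blocks. Define $M_t(H,H')$ in the same way, allowing interior levels up to $\max(H,H')$.

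We use independence as follows. If a random family of $H$-clouds is determined by earlier blocks, then the expected number of endpoints reached from it through later blocks is at most its expected size times the corresponding $K_t$ or $M_t$.

With $\Psi$ and $\delta$ as in (3) and (4), put
$$f_t=\sup_{H,H'}\frac{K_t(H,H')}{\Psi(H,H')},\qquad D=\sum_HH^{-\delta}.$$
We have $D<\infty$ because $p>\varphi$. Each $f_t$ is finite, because the graph is finite, only finitely many levels $H'$ can occur, and $\Psi(H,H')\ge1/H'$. Define $g_t$ and $S_t$ from $f_t$ and $D$ as in Lemma C.1.

**Step 1: Cutting at records.** We claim that
$$M_t(H,H')\le g_t\,\Psi(H,H')\qquad(t\ge1).\tag{11}$$
Take a route counted by $M_t(H,H')$.

If $H\ge H'$, mark each interior relay whose level strictly exceeds all later levels. The marked levels satisfy $H\ge H_1>\dots>H_r>H'$. An unmarked interior relay has level at most that of the next marked relay, or at most $H'$ if there is none.

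If $H<H'$, mark each interior relay whose level strictly exceeds $H$ and all earlier levels. Now $H<H_1<\dots<H_r\le H'$. An unmarked interior relay has level at most that of the previous marked relay, or at most $H$ if there is none.

Put $H_0=H$ and $H_{r+1}=H'$. In both cases, the marks cut the route into pieces of positive lengths $t_0,\dots,t_r$, and piece $l$ is of the kind counted by $K_{t_l}(H_l,H_{l+1})$. Fix these lengths and levels. By independence and (4), the expected number of endpoints is at most
$$\prod_{l=0}^rf_{t_l}\Psi(H_l,H_{l+1})=\Psi(H,H')\prod_{l=0}^rf_{t_l}\prod_{l=1}^rH_l^{-\delta}.$$
The sum of the last product over sets of $r$ distinct levels is at most $D^r/r!$. Summing also over the lengths and over $r$ gives the coefficient of $\xi^t$ in $Fe^{DF}$. This proves (11).

**Step 2: Cutting at a long hop.** We claim that $f_t\le Ct^dS_t^{1/p}$. Fix $u\ge1$, and call a hop *long* if its span exceeds $u$. Every route counted by $K_t(H,H')$ belongs to at least one of the following three classes.

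*(a) No hop is long.* The endpoint is within distance $2tu^{1/d}$ of $z_0$. The expected number of agents of level $H'$ in that ball is at most $Ct^du/H'$.

*(b) The hop from $z_j$ to $x_j$ is long, for some $0\le j<t$.* For $j=0$ there are at most $2Hu^{-b}$ choices of $x_j$. For $j\ge1$, the relays $z_1,\dots,z_j$ have level at most $H$. By (11), the expected number of choices of $x_j$ is at most
$$\sum_{H''\le H}M_j(H,H'')\,2H''u^{-b}\le2g_ju^{-b}H^{1/p}\sum_{H''\le H}(H'')^{1/p^2}\le Cg_jHu^{-b},$$
where we used $1/p+1/p^2<1$. These choices are determined by the first $j$ blocks.

The rest of the route starts from the $1$-cloud $(x_j,\{x_j\})$ and has levels at most $H'$. It is therefore counted by $M_{t-j}(1,H')\le g_{t-j}(H')^{1/p-1}$. After summing over $j$, this class contributes at most
$$CS_t\,u^{-b}H(H')^{1/p-1}.$$

*(c) The hop from $x_{j-1}$ to $z_j$ is long, for some $1\le j\le t$.* For $j=1$ there are at most $CH^{1/p}$ choices of $x_{j-1}$. For $j\ge2$, their expected number is at most
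$$\sum_{H''\le H}M_{j-1}(H,H'')\,C(H'')^{1/p}\le Cg_{j-1}H^{1/p}\sum_{H''\le H}(H'')^{-\delta}\le Cg_{j-1}H^{1/p}.$$
These choices are independent of $B_j$. By symmetry of $B_j$, each has at most $\bar wu^{-b}$ long links in $B_j$ in expectation. The expected number of choices of $z_j$ is thus at most $Cg_{j-1}H^{1/p}u^{-b}$.

If $j=t$, the route ends here. Otherwise $z_j$ has level at most $H'$, so $(z_j,B_j(z_j))$ is an $H'$-cloud. The rest of the route is counted by $M_{t-j}(H',H')\le g_{t-j}(H')^{-\delta}\le g_{t-j}$. After summing over $j$, this class contributes at most
$$CS_t\,u^{-b}H^{1/p}.$$

Now put $Y=\max(H,H')\min(H,H')^{1/p}$. Both $H(H')^{1/p}$ and $H'H^{1/p}$ are at most $Y$, so the three classes give
$$K_t(H,H')\le\frac C{H'}\big(t^du+S_tYu^{-b}\big).$$
Choose $u=(S_tY)^{1/p}\ge1$. Since $\Psi(H,H')=Y^{1/p}/H'$, the claim follows.

Lemma C.1 now applies. Evaluating its conclusion at $\sqrt\xi$ gives
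$$\sum_{j\le t}g_j\le C\xi^{-t/2}.\tag{12}$$

**Step 3: Leaving the ball.** A walk as in the theorem has $2t$ hops, and each hop is incident to the relay of its block. If the walk leaves $N_i^\kappa$, some hop has length greater than $\kappa/(2t)$. The corresponding relay then has level greater than
$$H_*=\tfrac12\big(\kappa/(2t)\big)^{db}.$$
Stop the walk at the first relay whose level $H'$ exceeds $H_*$, and let $j$ be its index. The result is a route from the $1$-cloud $(i,\{i\})$ of the kind counted by $M_j(1,H')$. By (11) and (12), the probability that such a route exists is at most
$$\sum_{j\le t}\ \sum_{H'>H_*}g_j\,(H')^{-b/p}\le C\xi^{-t/2}\,(t/\kappa)^{db^2/p}\le C\xi^{-t}\kappa^{-db^2/p}.\qquad∎$$
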